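\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eq}{\triangleq}
\newcommand{\p}{{\sf p}}
\newcommand{\T}{{\sf T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eop}{\rule{0.7em}{0.7em}}

\begin{document}

\begin{center}
{\Large\bf Short Proofs for Two Models of\\ Nonadaptive Group Testing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
D'yachkov, Macula, Torney and Vilenkin~\cite{dmtv01} show that, with
error-free tests, superimposed codes solve two search problems: finding up
to $s$ defective subsets of size at most $\ell$, none included in another,
and finding up to $s$ defective samples despite up to $i$ inhibitors. They
also enlarge a superimposed $(s,\ell)$-code of prime power size
$q\ge s\ell\lambda$ to size $q^{\lambda+1}$, multiplying its length by
$s\ell\lambda+1$. We give short self-contained proofs with the same
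parameters. Both search results follow from one observation about positive
pools. The construction follows from counting the roots of one polynomial.
\end{abstract}

\section{Description of the Models}

Throughout, $\eq$ marks a definition, and $s\ge1$, $\ell\ge1$, $i\ge0$ are
integers. A set {\em misses} another set if the two are disjoint.

The elements of the {\em population} $[t]\eq\{1,\dots,t\}$ are called
{\em samples}. A nonadaptive search of {\em length} $N$ and {\em size} $t$
is a list $X=(G_1,\dots,G_N)$ of subsets of $[t]$, called {\em pools}, each
of which is tested without error. In the classical disjunct
model~\cite{ks64}, the positive pools are those that contain a defective
sample. Two extensions are studied in~\cite{dmtv01}.

\begin{enumerate}
\item {\bf Defective supersets.} The unknown is a family of at most $s$
sets, each of size at most $\ell$ and none included in another. The positive
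pools are those that include one of these sets.

\item {\bf Defective subsets with inhibitors.} The unknown is a set of at
most $s$ defective samples. Up to $i$ other samples are inhibitors. The
positive pools are those that contain a defective sample and no inhibitor.
\end{enumerate}

{\bf Definition 1.} If the test results always determine the unknown, then
$X$ is a {\em superset $(s,\ell)$-design} in the first model and an
{\em inhibitory $(s,i)$-design} in the second. The inhibitors need not be
determined.

\medskip
No statement in~\cite{dmtv01} is labelled a theorem. Its main result, a
construction of designs for both models, consists of its Lemmas~2 and~3
(superimposed codes are designs) and its Lemma~8 (small codes yield large
ones). We prove all three. The only outside facts used are that finite
fields exist and that a nonzero polynomial over a field has no more roots
than its degree.

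Section~2 proves the first two statements together as Theorem~1, and then
recovers the decoding algorithms of~\cite{dmtv01}. Section~3 proves the
third as Theorem~2. Each proof is followed by a comparison with earlier
work. Section~4 gives two examples.

\section{Superimposed codes}

\subsection{Notations}

{\bf Definition 2} \cite{mp88}. Let $s+\ell\le t$. The list $X$ is a
{\em superimposed $(s,\ell)$-code} if, whenever $L$ and $S$ are disjoint sets
of samples with $|L|\le\ell$ and $|S|\le s$, some pool includes $L$ and
misses~$S$.

\medskip
Since $L$ and $S$ can be enlarged, it suffices to check this for $|L|=\ell$
and $|S|=s$. The {\em inhibitory $(s,i)$-codes} of~\cite{dmtv01} are the
superimposed $(s+i,1)$-codes.

As in~\cite{cch11}, we treat the two models together.

\medskip
{\bf Definition 3.} A {\em configuration} is a pair $(\p,I)$, where $\p$ is
a family as in the first model and $I$ is a set of at most $i$ samples that
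misses every member of $\p$. A pool is {\em positive} for $(\p,I)$ if it
includes a member of $\p$ and misses $I$. A family $\T$ of sets of samples
{\em explains} $(\p,I)$ if every positive pool of $X$ includes a member
of~$\T$.

\medskip
The first model is the case $i=0$. The second is the case where $\ell=1$ and
$\p$ consists of singletons. Clearly $\p$ explains $(\p,I)$.

\subsection{Search in both models}

{\bf Lemma 1.} {\it Let $X$ be a superimposed $(s+i,\ell)$-code. If a family
$\T$ of at most $s$ sets explains a configuration $(\p,I)$, then every
$P\in\p$ includes a member of $\T$.}

{\bf Proof.} If $P$ does not, choose a sample outside $P$ from each member
of~$\T$. Together with $I$ this makes at most $s+i$ samples, all outside $P$,
so some pool includes $P$ and contains none of them. That pool is positive
but includes no member of $\T$, a contradiction.~\eop

\medskip
{\bf Theorem 1} \cite[Lemmas 2 and 3]{dmtv01}, \cite{cch11}. {\it For every
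configuration $(\p,I)$, the test results of a superimposed $(s+i,\ell)$-code
determine~$\p$. In particular, superimposed $(s,\ell)$-codes are superset
$(s,\ell)$-designs, and inhibitory $(s,i)$-codes are inhibitory
$(s,i)$-designs.}

{\bf Proof.} If $(\p,I)$ and $(\p',I')$ have the same positive pools, then
each of $\p$, $\p'$ explains both configurations. Given $P\in\p$, two
applications of Lemma~1 yield $P\supseteq P'\supseteq P''$ with $P'\in\p'$
and $P''\in\p$. No member of $\p$ includes another, so $P=P'=P''$. Hence
$\p\subseteq\p'$, and by symmetry $\p=\p'$.~\eop

\medskip
The choice of one sample from each set comes from the proof of Lemma~2
in~\cite{dmtv01}. The chain $P\supseteq P'\supseteq P''$ is the usual
argument for uniqueness of a reduced monotone disjunctive normal form.

The simplification lies in comparing two configurations symmetrically.
In~\cite{dmtv01} each model has its own Boolean formula for the results and
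its own decoding criterion, which is verified in both directions. For
inhibitors, the criterion ranges over all hypothetical inhibitor sets. The
proof above needs none of this, and it draws no inference from a negative
result.

The joint model is treated in~\cite{cch11} by a decoder that takes time
$O(Nt^i)$ for each candidate set, and in~\cite{ccf10} by a faster decoder
that needs an extra property of the code. Both papers also allow errors.
For their content we rely on the account in~\cite{mf26}; we have not
compared their proofs with ours line by line.

\subsection{Decoding}

Theorem~1 needed no algorithm, but Lemma~1 supplies two.

\medskip
{\bf Corollary 1.} {\it In the second model, if $X$ is an inhibitory
$(s,i)$-code, then the defective set is the unique smallest set that meets
every positive pool.}

{\bf Proof.} It meets every positive pool. By Lemma~1, applied to singletons,
it is included in every set of at most $s$ samples that does so.~\eop

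\medskip
This rule does not mention inhibitors and does not use the values of $s$
and~$i$. For fixed $s$, trying sets in order of size finds the answer after
$O(t^s)$ trials. It is the smallest satisfying set rule of the classical
model (see~\cite{abj14}), with the constraints from negative pools dropped.

Next, extending a term of~\cite{dmtv01}, call a set $P$ of at most $\ell$
samples {\em acceptable} if there is a set $J$ of at most $i$ samples outside
$P$ such that all pools including $P$ and missing $J$ are positive.

\medskip
{\bf Corollary 2.} {\it If $X$ is a superimposed $(s+i,\ell)$-code and
$(\p,I)$ is a configuration, then $\p$ is the family of inclusion-minimal
acceptable sets.}

{\bf Proof.} The members of $\p$ are acceptable, with $J=I$. If $P$ is
acceptable by means of $J$, then $\p$ explains the configuration $(\{P\},J)$,
so $P$ includes a member of $\p$ by Lemma~1. Since no member of $\p$ includes
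another, the claim follows.~\eop

\medskip
For fixed $\ell$ and $i$ there are $O(t^{\ell+i})$ pairs $(P,J)$ to check.
The cases $i=0$ and $\ell=1$ are the two algorithms of~\cite{dmtv01}, with
their complexities $O(t^\ell)$ and~$O(t^{i+1})$.

\section{Concatenated construction}

{\bf Theorem 2} \cite[Lemma 8]{dmtv01}. {\it Let $\lambda\ge1$ be an integer
and $q\ge s\ell\lambda$ a prime power. Every superimposed $(s,\ell)$-code of
size $q$ and length $N_1$ yields one of size $q^{\lambda+1}$ and length
$N_1(s\ell\lambda+1)$.}

{\bf Proof.} Regard the given pools $B_1,\dots,B_{N_1}$ as subsets of $\F_q$.
Put $m\eq s\ell\lambda$ and fix distinct $a_1,\dots,a_m\in\F_q$. The new
samples are the $q^{\lambda+1}$ polynomials $f\in\F_q[z]$ of degree at most
$\lambda$. Let $h_0(f)$ be the coefficient of $z^\lambda$ in $f$, and let
$h_j(f)\eq f(a_j)$ for $1\le j\le m$. The new pools are
$$
G_{j,n}\eq\{f:\ h_j(f)\in B_n\},\qquad 0\le j\le m,\quad 1\le n\le N_1 .
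$$
Given disjoint sets $L$, $S$ of new samples with $|L|=\ell$ and $|S|=s$, form
the nonzero polynomial
$$
D\eq\prod_{f\in L,\ g\in S}(f-g).
$$
If $h_j(L)$ meets $h_j(S)$ and $j\ge1$, then $D(a_j)=0$. If $h_0(L)$ meets
$h_0(S)$, then one of the $s\ell$ factors has degree below $\lambda$, so
$\deg D<m$. As $D$ cannot have both $m$ roots and degree below $m$, the sets
$h_j(L)$ and $h_j(S)$ are disjoint for some $j$. Some $B_n$ includes the
first and misses the second. Then $G_{j,n}$ includes $L$ and
misses~$S$.~\eop

\medskip
By Theorem~1, these codes are superset $(s,\ell)$-designs. Applying
Theorem~2 with $(s+i,1)$ in place of $(s,\ell)$ gives inhibitory
$(s,i)$-designs.

The code itself is the known one: $h_0,\dots,h_m$ are coordinates of an
extended Reed--Solomon code. The concatenation goes back to~\cite{ks64} for
$\ell=1$ and appears for general $\ell$ in~\cite{stw00}; see also the
survey~\cite{w06}. In~\cite{dmtv01}, Theorem~2 is assembled from three
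statements, two quoted and one with its verification left to the reader:
extended Reed--Solomon codes are maximum distance separable, such codes are
separating when long enough, and separating codes can be concatenated. Here
the single inequality $\deg D<m$ replaces the first two, including in the
boundary case $q=s\ell\lambda$.

Expressing separation by a product of differences, and testing such a product
by evaluating polynomials, are ideas found in Bshouty's
work~\cite{b14,b15}. For Theorem~2 we therefore claim only a direct proof
without intermediate codes or Hamming distance. The method is not new, and
the saving over the standard argument written out in full is modest.

\section{Examples}

{\bf 1.} Take as samples the $12$ lines of the affine plane of order $3$.
For each of its $9$ points, pool the lines through that point. A line has
three points and two other lines cover at most two of them, so this is an
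inhibitory $(1,1)$-code. It is the $9\times12$ matrix of~\cite{dmtv01}. An
inhibitor masks at most one point of a defective line. Corollary~1 decodes
by drawing the line through the positive points.

\medskip
{\bf 2.} The table in~\cite{dmtv01} lists superimposed $(2,2)$-codes with
$(t,N)=(8,14)$ and $(16,28)$. Theorem~2, with $\lambda=2$ and $\lambda=4$
respectively, turns them into the entries $(512,126)$ and $(2^{20},476)$ of
the same table. In both cases $q=s\ell\lambda$, so $a_1,\dots,a_m$ exhaust
the field and $h_0$ cannot be replaced by another evaluation point.

\begin{thebibliography}{99}

\bibitem{dmtv01} A.G.~D'yachkov, A.J.~Macula, D.C.~Torney, P.A.~Vilenkin,
Two models of nonadaptive group testing for designing screening experiments,
{\em Proc. 6th Int. Workshop on Model Oriented Design and Analysis},
Physica-Verlag, 2001, 63--75; arXiv:1401.7508.

\bibitem{ks64} W.H.~Kautz, R.C.~Singleton, Nonrandom binary superimposed
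codes, {\em IEEE Trans. Inform. Theory} {\bf 10} (1964), 363--377.

\bibitem{mp88} C.J.~Mitchell, F.C.~Piper, Key storage in secure networks,
{\em Discrete Appl. Math.} {\bf 21} (1988), 215--228.

\bibitem{cch11} F.-H.~Chang, H.~Chang, F.K.~Hwang, Pooling designs for clone
library screening in the inhibitor complex model, {\em J. Comb. Optim.}
{\bf 22} (2011), 145--152.

\bibitem{ccf10} H.~Chang, H.-B.~Chen, H.-L.~Fu, Identification and
classification problems on pooling designs for inhibitor models,
{\em J. Comput. Biol.} {\bf 17} (2010), 927--941.

\bibitem{mf26} Y.~Mizunuma, Y.~Fujiwara, Asymptotic rate bounds and
constructions for the inclusive variant of disjunct matrices,
arXiv:2601.09362.

\bibitem{abj14} M.~Aldridge, L.~Baldassini, O.~Johnson, Group testing
algorithms: bounds and simulations, {\em IEEE Trans. Inform. Theory}
{\bf 60} (2014), 3671--3687.

\bibitem{stw00} D.R.~Stinson, Tran van Trung, R.~Wei, Secure frameproof codes,
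key distribution patterns, group testing algorithms and related structures,
{\em J. Statist. Plann. Inference} {\bf 86} (2000), 595--617.

\bibitem{w06} R.~Wei, On cover-free families, manuscript, 2006;
arXiv:2303.17524.

\bibitem{b14} N.H.~Bshouty, Testers and their applications,
{\em Proc. ITCS 2014}, 327--352; ECCC report TR12-011.

\bibitem{b15} N.H.~Bshouty, Linear time constructions of some $d$-restriction
problems, {\em Proc. CIAC 2015}, LNCS 9079, 74--88; arXiv:1406.2108.

\end{thebibliography}

\end{document}
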